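# Statistical Inference After Differentially Private Stochastic Gradient Descent with Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth convex losses, randomized subsampling over $K$ epochs inflates the variance of differentially private stochastic gradient descent (DP-SGD) by the factor $1+1/K$. We show that the lost information can be recovered as a test set of effective size about $n/(K+1)$, for any loss, dimension and optimizer. We construct weights on the training records that estimate population properties of the trained model at the root-$n$ rate, at a constant privacy level and without a holdout or retraining. We prove a conditional central limit theorem with variance factor $K+1$, a matching minimax lower bound, and a privacy guarantee for the released estimate. Under cyclic or full-batch training, no estimator attains the root-$n$ rate uniformly.

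## 1 Introduction

DP-SGD (Abadi et al., 2016) is the standard method for training models on sensitive data. Let $\mathcal D=(z_1,\dots,z_n)$ be i.i.d. from $P$. With the clipping threshold scaled to one, iteration $t=1,\dots,T$ releases
$$Y_t=\sum_{i=1}^n S_{it}\,g_{it}+\sigma\xi_t,\qquad \xi_t\sim N(0,I_p).\tag{1}$$
Here $g_{it}$ is the clipped gradient of record $i$ at the current iterate, and $S_{it}$ indicates membership in the minibatch. Under the *randomized rule*, which here means Poisson subsampling, the $S_{it}$ are independent Bernoulli$(q)$. Under the *cyclic rule*, all records are used equally often. The trained model is a function of the *transcript* $Y=(Y_1,\dots,Y_T)$. Put
$$K=\frac{Tq}{1-q},\qquad \mu^2=Kq\,(e^{1/\sigma^2}-1).$$
For small $q$, $K$ is the number of epochs and $\mu$ is the usual asymptotic Gaussian differential privacy parameter of the run (Bu et al., 2020; Dong et al., 2022).

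Inference for averaged SGD builds on Polyak and Juditsky (1992); see Chen et al. (2020) and Lee et al. (2022). Xia, Zhang and Cai (2025) extended it to the randomized rule and to DP-SGD. They decomposed the limiting variance into statistical, sampling and privacy components, the second being $1/K$ times the first. Their theory needs a smooth, strongly convex objective in fixed dimension, and they left open the limiting distribution and generalization error for nonconvex, high-dimensional problems. Other private confidence procedures also need structure on the estimator (Avella-Medina et al., 2023; Pandey et al., 2026).

Without convexity there may be no unique minimizer to estimate. The natural targets are then population properties of the model actually trained, such as its test error. General privacy arguments bound the gap between training and population quantities (Dwork et al., 2015; Bassily et al., 2016; Zrnic and Jordan, 2023; Lampert et al., 2026). At constant $\mu$ these bounds do not shrink with $n$, and a noisy histogram shows that they cannot. Cho and Awan (2026) prove a corresponding sharp gap for prediction sets and close it under regularity assumptions. Blanc (2023) shows that subsampling limits overfitting when each query returns few bits. We allow a gap of constant order and estimate it.

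The closest methods recover the information left over after a randomized selection (Fithian et al., 2014; Tian and Taylor, 2018; Leiner et al., 2021; Rasines and Young, 2023; Perry et al., 2026). They use a parametric model or a Gaussian approximation, and neither is available for an arbitrary run of (1). Our weights draw on out-of-bag estimation (Breiman, 1996) and leave-one-out importance sampling (Gelfand et al., 1992).

### 1.1 Contributions

1. We construct weights for which every bounded estimating function is exactly unbiased given the transcript. The weighted average has mean square at most $e^{\mu^2}(1+K+K\mu^2)/n$, for every sample size, loss and dimension.
2. We prove conditional asymptotic normality in two regimes with $\mu\to0$. The resulting interval has the length obtained from a fresh test set of size $n/(K+1)$. We also show how to release the estimates privately.
3. We show that the factor $K+1$ is minimax sharp as $\mu\to0$, for $K$ up to nearly $\mu\sqrt n$. For full-batch training at a constant privacy level, and for cyclic training with the same relative noise, the minimax error is at least $n^{-1/4-o(1)}$.

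### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $m=nq$ for the expected batch size, and $N_i=\sum_tS_{it}$. For a function $\phi(z;Y)$, put $\phi_i=\phi(z_i;Y)$ and $P\phi=\int\phi(z;Y)\,dP(z)$. Thus $P\phi$ is random through $Y$. The standard normal distribution function is $\Phi$. All proofs are in the Supplementary Material.

## 2 Information Left by the Randomized Rule

A mean estimation problem shows where the lost information goes.

**Example 1.** Let $z_i=\pm1$ with equal probabilities, and let $g_{it}=z_i$. The estimate $\sum_tY_t/(nTq)$ has variance
$$\frac1n\Big\{1+\frac1K+\frac{\sigma^2}{nTq^2}\Big\},$$
which displays the three components of Xia, Zhang and Cai. Now define the *count weights*
$$c_i=1+\frac{Tq-N_i}{1-q}.$$
Since $N_i$ is binomial, $\mathbb Ec_i=1$, $\mathbb Ec_i^2=1+K$ and $\mathbb Ec_iN_i=0$. So $n^{-1}\sum_ic_iz_i$ is a second estimate of the mean, uncorrelated with the first, with variance $(1+K)/n$. Apart from privacy noise, the two effective sample sizes are $nK/(K+1)$ and $n/(K+1)$, and they add up to $n$.

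We will recover the second share under the following assumption alone.

**Assumption 1.** The run has the form (1), with $\sigma>0$ and $g_{it}=g_{it}(z_i;Y_1,\dots,Y_{t-1})$ for measurable maps satisfying $\|g_{it}\|\le1$. The $S_{it}$ are Bernoulli$(q)$ with $0<q<1$. The variables $z_i,S_{it},\xi_t$ are mutually independent.

This covers nonconvex and nonsmooth losses, active clipping, arbitrary step sizes, momentum and adaptive preconditioning. Data-independent randomness, such as the initialization, is handled by conditioning on it.

## 3 Reweighting the Training Sample

Algorithm 1 is run by the data curator and does not change the trained model. For each iteration it makes one Gibbs sweep through the minibatch indicators, holding $Y_t$ fixed.

**Algorithm 1 (sweep weights).** *Input:* the gradients, minibatches and noise of the run.

1. For each $t$, set $R=\sigma\xi_t$. Then, for $i=1,\dots,n$:
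   - Set $R\leftarrow R+S_{it}g_{it}$.
   - Compute $L_{it}=\exp\{(g_{it}^\top R-\|g_{it}\|^2/2)/\sigma^2\}$ and $\pi_{it}=qL_{it}/(1-q+qL_{it})$.
   - Draw $S'_{it}\sim\text{Bernoulli}(\pi_{it})$ and set $R\leftarrow R-S'_{it}g_{it}$.
2. *Output:*
$$w_i=\prod_{t=1}^T\frac{1-\pi_{it}}{1-q},\qquad w_i^*=w_i\Big\{1+\sum_{t=1}^T\frac{\pi_{it}-S_{it}}{1-\pi_{it}}\Big\}.$$

**Theorem 1.** *Suppose Assumption 1 holds. Let $\psi(z;Y)$ be measurable, with values in a Euclidean space of any dimension, and let $\|\psi\|\le1$ and $P\psi=0$. The function $\psi$ may depend on $P$. Put*
$$V=e^{\mu^2}(1+K+K\mu^2).$$
*Then $\mathbb E(w_i^*\psi_i\mid Y)=0$ for every $i$, and*
$$\mathbb E\Big\|\frac1n\sum_iw_i^*\psi_i\Big\|^2\le\frac Vn,\qquad \mathbb E\Big(\frac1n\sum_iw_i^*-1\Big)^2\le\frac Vn.$$
*The same statements hold for the positive weights $w_i$, with $4V$ in place of $V$.*

The first bound is the one that $n/V$ fresh observations would give. For $n=10^6$, $K=20$, $\sigma=1$ and $\mu=1/2$, this is about 30,000 observations. The expected number of records that such a run never uses is about $0.002$.

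The resampling step is what makes the variance small. Without it, all records would be weighted using the same noise vector $\xi_t$, and their errors could add coherently. The sweep keeps the residual exactly Gaussian while renewing it in directions shared by many gradients. A walk with the same invariance appears in discrepancy theory (Liu et al., 2022).

## 4 Confidence Intervals After DP-SGD

### 4.1 Finite-Sample Confidence Sets

**Corollary 1.** *Suppose Assumption 1 holds.*

*(i) If $\beta(Y)$ solves $P\psi(\cdot;\beta,Y)=0$, where $\|\psi\|\le1$, then with probability at least $1-\alpha$ it belongs to*
$$\Big\{\beta:\ \Big\|\frac1n\sum_iw_i^*\psi(z_i;\beta,Y)\Big\|^2\le\frac V{n\alpha}\Big\}.$$

*(ii) If $\|\phi\|\le1$ and $\|P\phi\|\le a$, then*
$$\mathbb E\Big\|\frac1n\sum_iw_i^*\phi_i-P\phi\Big\|^2\le(1+2a)^2\,\frac Vn.$$

One may always take $a=1$. When $\phi$ is the zero–one loss, part (ii) estimates the test error of the trained model. When $\phi$ is the clipped gradient, it estimates the whole population clipped gradient with no dependence on $p$, and so certifies approximate stationarity. Part (i) covers, for example, logistic regression coefficients on bounded features learned by the run.

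### 4.2 Limiting Distribution and Plug-in Intervals

For small batches the count weights already give a normal limit. For large batches we first divide the Gaussian noise among blocks of records, as in data thinning (Neufeld et al., 2024).

Partition the records into blocks $I_1,\dots,I_B$ of size at most $2n/B$. Draw independent $\zeta_t^{(h)}\sim N(0,I_p)$, let $\bar\zeta_t$ be their average over $h$, and set
$$\xi_t^{(h)}=\frac{\xi_t}B+\frac{\zeta_t^{(h)}-\bar\zeta_t}{\sqrt B},\qquad Y_t^{(h)}=\sum_{i\in I_h}S_{it}g_{it}+\sigma\xi_t^{(h)}.$$
The $\xi_t^{(h)}$ are independent $N(0,I_p/B)$, and $\sum_hY_t^{(h)}=Y_t$. The stacked vectors $(Y_t^{(h)})_{h\le B}$ therefore satisfy Assumption 1 with noise level $\sigma/\sqrt B$. We call this the *split run*. Its parameters are $K$ and $\mu_B^2=Kq(e^{B/\sigma^2}-1)$.

**Theorem 2.** *Suppose Assumption 1 holds, where all ingredients may vary with $n$. Let $\phi$ be real, with $|\phi|\le1$ and $P\phi^2-(P\phi)^2$ bounded away from zero. Assume one of the following.*

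*(i) $q\le1/2$, $K=o(n)$, $n\mu^4=o(1+K)$, and $W_i=c_i$.*

*(ii) $K$ is bounded, $B\to\infty$, $\mu_B\to0$, and $W_i=w_i^*$ is computed from the split run.*

*Let $\hat r=\sum_iW_i\phi_i/\sum_iW_i$, and let $\hat s^2$ be the unweighted sample variance of $\phi_1,\dots,\phi_n$. Then*
$$\sup_x\Big|\mathbb P\Big\{\frac{\sqrt n\,(\hat r-P\phi)}{\hat s\sqrt{1+K}}\le x\ \Big|\ Y\Big\}-\Phi(x)\Big|\ \xrightarrow{p}\ 0.$$
*In particular, the conditional coverage of*
$$\hat r\pm\Phi^{-1}(1-\alpha/2)\,\hat s\,\sqrt{(1+K)/n}\tag{2}$$
*given the transcript tends to $1-\alpha$ in probability.*

Suppose $\sigma$ is bounded below. Case (i) then includes bounded batch sizes with any $T=o(n^2)$. For case (ii), note that $\mu_B^2\le Be^{B/\sigma^2}\mu^2$, so a suitable $B$ exists whenever $\mu\to0$, however slowly. This allows batches proportional to $n$ and $\mu\asymp(\log n)^{-1/2}$, the usual calibration for fixed $\varepsilon$ and polynomially small $\delta$.

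### 4.3 Private Release

The weights depend on the data and on secret randomness. Changing one record can alter every weight, so an ordinary sensitivity bound is not useful. The weighted sum is nevertheless stable under a suitable coupling.

Two datasets are neighbors if one arises from the other by replacing a record with a null record, whose gradients and evaluation functions are zero. The usual privacy accounting for (1) produces $(\varepsilon,\delta)$ with the following property.

**Assumption 2.** The measures $\{(1-q)N(0,\sigma^2)+qN(1,\sigma^2)\}^{\otimes T}$ and $N(0,\sigma^2)^{\otimes T}$ are $(\varepsilon,\delta)$-indistinguishable, with $0<\delta<1$ and $q\le1/2$.

**Theorem 3.** *Consider the algorithm of Assumption 1 on arbitrary fixed datasets, and suppose Assumption 2 holds. Let $\phi^{(1)},\dots,\phi^{(k)}$ take values in $[-1,1]$. Take $W_i=w_i$ and $\kappa=0$, or $W_i=w_i^*$ and $\kappa=1$. Put*
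$$\Lambda=\log\frac{12knT^2(1+e^\varepsilon)}\delta,\qquad J=2K+\Lambda,\qquad \Gamma=85\,e^{9\mu\sqrt\Lambda}(9J)^\kappa J\sqrt{(m+\Lambda)\Lambda}.$$
*Add independent Laplace noise of scale $k\Gamma/(n\varepsilon')$ to each average $n^{-1}\sum_iW_i\phi_i^{(l)}$. The joint release of $Y$ and these $k$ numbers is $(\varepsilon+\varepsilon',3\delta)$-differentially private.*

We have not optimized the constants. Two consequences follow for fixed $k$ and $\varepsilon'$.

First, let $\kappa=0$ and $K,m\ge\Lambda$. Since $Kq\le\mu^2\sigma^2$,
$$\Gamma/n=O\big(\sigma\mu\sqrt\Lambda\,e^{9\mu\sqrt\Lambda}\sqrt{K/n}\big).$$
When $\sigma$ and $\mu\sqrt\Lambda$ are bounded, the private estimate keeps the rate of Theorem 1.

Second, in case (ii) of Theorem 2, suppose $q\le n^{-\gamma}$ for some $\gamma>0$, $\Lambda=O(\log n)$ and $\mu_B\sqrt\Lambda=O(1)$. Theorem 3, applied to the split run, gives $\Gamma=o(\sqrt n)$. The numerator and denominator of $\hat r$ can then be released with negligible noise, as can $\hat s^2$ by the ordinary Laplace mechanism. So (2) has a private version with the same limiting length and coverage. Here $(\varepsilon,\delta)$ must be computed at noise level $\sigma/\sqrt B$.

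## 5 Optimality and Comparison with the Cyclic Rule

Fix $n,T,q,\sigma$ and a sampling rule, and define
$$\mathcal R_n(a)=\inf_{\hat r}\ \sup_{P,\,g,\,\phi}\ \mathbb E(\hat r-P\phi)^2.$$
The supremum is over all dimensions, distributions and gradient maps, and all real $\phi$ with $|\phi|\le1$ and $|P\phi|\le a$. The estimator sees the data, minibatches, noise and gradient maps, and the realized function $z\mapsto\phi(z;Y)$. It does not know $P$, or which function would have been evaluated after a different transcript. It need not be private.

We also allow any data-independent sampling rule with $N_i=Tq$ for all $i$, and set $K=\infty$ for such rules. They include cyclic and shuffled DP-SGD, and full-batch gradient descent with $q=1$.

**Theorem 4.** *Fix $a\in(0,1]$ and $\gamma\in(0,1/2)$. Put*
$$\nu^2=Tq^2/\sigma^2,\qquad K_*=\min\{K,\ \min(1,\nu)\,n^{1/2-\gamma}\}.$$
*If $Tq\ge1$ and $K_*\ge1$, then*
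$$\liminf_{n\to\infty}\ \frac{n\,\mathcal R_n(a)}{1+K_*}\ge1.$$

For $q\le1/2$ and $\sigma$ bounded below, $\nu\asymp\mu$. Under the randomized rule with $K=K_*$, Corollary 1 and Theorem 4 give
$$1-o(1)\ \le\ \frac{n\,\mathcal R_n(a)}{1+K}\ \le\ (1+2a)^2(1+\mu^2)e^{\mu^2}.$$
The rate is therefore optimal for bounded $\mu$, and the factor $1+K$ is exact as $\mu$ and $a$ tend to zero.

For full-batch training, $\nu$ is the Gaussian privacy parameter. At constant $\nu$ the root mean squared error is at least $n^{-1/4-o(1)}$, and the same holds for the cyclic rule. The randomized rule with boundedly many epochs attains $n^{-1/2}$ at a constant privacy level.

## 6 Conclusion and Discussion

The sampling variance of randomized DP-SGD reflects information that the transcript has not used. That information can be recovered for any loss and dimension, and for small $\mu$ it is worth a test set of size $n/(K+1)$. One could reserve such a test set in advance, but a run with Poisson subsampling has already paid for it.

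Several questions remain open. Theorem 1 holds for all parameters, but Theorem 2 does not cover constant $\mu$, or large batches together with growing $K$. The minimax rate for $K$ beyond $\mu\sqrt n$ is not determined. Algorithm 1 evaluates every record's gradient at every iterate, which costs about $1/q$ times as much as training, although the iterations can be processed in parallel. Cheaper weights and an extension to fixed-size minibatches would be useful.

# Supplementary Material

## A Definitions and Auxiliary Results

Measures $Q,Q'$ are $(\varepsilon,\delta)$-*indistinguishable* if $Qh\le e^\varepsilon Q'h+\delta$ and $Q'h\le e^\varepsilon Qh+\delta$ for all measurable $h$ with values in $[0,1]$. Applying the same Markov kernel to both preserves this property. A mechanism is $(\varepsilon,\delta)$-differentially private if its output laws on neighboring datasets are $(\varepsilon,\delta)$-indistinguishable.

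We use four standard facts about martingale differences $X_i$ with predictable variation $Q=\sum_i\mathbb E(X_i^2\mid\text{past})$; see Freedman (1975) and Hall and Heyde (1980).

- *Freedman's inequality.* If $X_i\le c$, then $\mathbb P(\sum_iX_i\ge\sqrt{2v\Lambda}+2c\Lambda/3,\ Q\le v)\le e^{-\Lambda}$.
- *Burkholder's inequality.* $\mathbb E(\sum_{i\le N}X_i)^4\le CN^2\max_i\mathbb EX_i^4$.
- *Rosenthal's inequality.* For independent $X_i$ and $k\ge2$, $\mathbb E|\sum_iX_i|^k\le C_k\{Q^{k/2}+\sum_i\mathbb E|X_i|^k\}$.
- *Martingale central limit theorem.* In a triangular array, $Q\xrightarrow{p}1$ and $\sum_i\mathbb EX_i^4\to0$ imply $\sum_iX_i\xrightarrow{d}N(0,1)$.

If $Y$ belongs to the initial $\sigma$-field, the last conclusion also holds conditionally on $Y$, in probability. Indeed, by Markov's inequality the two conditions hold conditionally, uniformly over a set of values of $Y$ with probability tending to one. The theorem then applies along any sequence of such values.

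## B Proofs of Theorems

### B.1 Properties of the Sweep

Put $q'=q/(1-q)$ and $\rho=qq'(e^{1/\sigma^2}-1)$, so that $K=Tq'$ and $\mu^2=T\rho$. Define
$$o_{it}=\frac{1-S_{it}}{1-q},\qquad o'_{it}=\frac{1-S'_{it}}{1-q},\qquad v_{it}=\frac{1-\pi_{it}}{1-q},$$
$$b_{it}=o_{it}-v_{it},\qquad f_{it}=o'_{it}-v_{it},\qquad O_i=\prod_to_{it}.$$
Then $w_i=\prod_tv_{it}$ and $w_i^*=w_i+M_i$, where $M_i=\sum_tb_{it}\prod_{u\ne t}v_{iu}$.

The state of sweep $t$ after record $i$ is $X_t^i=(S'_{1t},\dots,S'_{it},S_{i+1,t},\dots,S_{nt})$. Write $\langle\cdot\rangle=\mathbb E(\cdot\mid\mathcal D,Y)$. Let $\mathcal F_t$ be generated by $\mathcal D$ and by the iterations and sweeps up to time $t$. Let $\mathcal G_i$ be generated by $\mathcal D$, $Y$ and all $X_t^l$ with $l\ge i$. The $\mathcal G_i$ decrease in $i$, $\pi_{it}$ is $\mathcal G_i$-measurable, and $S_{it}$ is $\mathcal G_{i-1}$-measurable.

**Lemma B.1.** *For every dataset:*

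*(a) Given $(\mathcal D,Y)$, the sweeps are independent, and the law of sweep $t$ depends only on $(\mathcal D,Y_1,\dots,Y_t)$. Given $\mathcal F_{t-1}$, each $(Y_t,X_t^i)$ has the law of $(Y_t,X_t^0)$.*

*(b) Given $\mathcal G_i$, the variables $S_{i1},\dots,S_{iT}$ are independent Bernoulli$(\pi_{it})$.*

*(c) $\mathbb E(v_{it}\mid\mathcal F_{t-1})=1$, $\ \mathbb E\{(v_{it}-1)^2\mid\mathcal F_{t-1}\}\le\rho$, and $\mathbb E(b_{it}^2\mid\mathcal F_{t-1})\le q'$.*

*Proof.* The gradients are functions of $(\mathcal D,Y)$. By Bayes' formula, the vectors $X_t^0$ are conditionally independent, with probabilities proportional to
$$\prod_iq^{x_i}(1-q)^{1-x_i}\cdot\exp\Big\{-\frac1{2\sigma^2}\Big\|Y_t-\sum_ix_ig_{it}\Big\|^2\Big\},\qquad x\in\{0,1\}^n.$$
Under this law, $\pi_{it}$ is the probability that coordinate $i$ equals one given the other current coordinates. Each update therefore preserves the law, which proves (a). Given the other current coordinates, $S_{it}$ and $S'_{it}$ are independent Bernoulli$(\pi_{it})$. Later states are generated from $X_t^i$ with fresh randomness, which proves (b).

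By (a), given $\mathcal F_{t-1}$, the vector $R$ that defines $L_{it}$ has density $1-q+qL_{it}=1/v_{it}$ relative to $N(0,\sigma^2I_p)$. Hence $v_{it}$ has mean one. Writing $\mathbb E_0$ for expectation under this normal law,
$$\mathbb E\{(v_{it}-1)^2\mid\mathcal F_{t-1}\}=\mathbb E_0\frac{q^2(L_{it}-1)^2}{1-q+qL_{it}}\le qq'\big(e^{\|g_{it}\|^2/\sigma^2}-1\big)\le\rho.$$
Finally, $v_{it}$ is a conditional expectation of $o_{it}$, and $o_{it}$ has variance $q'$ given $\mathcal F_{t-1}$. This bounds the second moment of $b_{it}$. ∎

In particular, $\mathbb E(O_i\mid\mathcal G_i)=w_i=\mathbb E(w_i^*\mid\mathcal G_i)$ and $\mathbb E(w_i-1)^2\le e^{\mu^2}-1$.

The next lemma is the main step. The weights $w_i^*$ have nearly the same cross moments as the out-of-bag weights $O_i$, but their second moments are linear in $K$ instead of exponential.

**Lemma B.2.** *For every dataset,*
$$\mathbb E(w_i^*)^2\le(1+K)e^{\mu^2},\qquad \mathbb EM_i^2\le Ke^{\mu^2},$$
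$$\mathbb E\sum_{i\ne j}\big|\langle w_i^*w_j^*\rangle-\langle O_iO_j\rangle\big|\le nK\mu^2e^{\mu^2}.$$

*Proof.* Put $a_{it}=\langle v_{it}^2\rangle$, $d_{it}=\langle b_{it}^2\rangle$ and $k_{it}=\langle(v_{it}-1)^2\rangle$. These variables are $\mathcal F_t$-measurable. Their conditional means given $\mathcal F_{t-1}$ are at most $1+\rho$, $q'$ and $\rho$, respectively. Also $\langle f_{it}^2\rangle=d_{it}>0$. By Lemma B.1(a,b),
$$\langle(w_i^*)^2\rangle=\prod_ta_{it}+\langle M_i^2\rangle,\qquad \langle M_i^2\rangle=\sum_td_{it}\prod_{u\ne t}a_{iu}.$$
Successive conditioning gives the first two bounds.

Fix $i<j$. Both $w_j^*$ and $o_{jt}$ are $\mathcal G_i$-measurable, so
$$\langle w_i^*w_j^*\rangle=\langle w_iw_j^*\rangle,\qquad \langle O_iO_j\rangle=\langle w_iO_j\rangle,\qquad \langle o_{it}o_{jt}\rangle=\langle v_{it}o_{jt}\rangle.$$
Expand $O_j=\prod_t(v_{jt}+b_{jt})$. The terms with at most one factor $b$ add up to $w_j^*$. Grouping the other terms by their first two such factors gives
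$$O_j-w_j^*=\sum_{s<t}b_{js}b_{jt}\prod_{u<t,\,u\ne s}v_{ju}\prod_{u>t}o_{ju}.$$
Put $\Delta_{ijt}=\langle v_{it}b_{jt}\rangle$. Independence of the sweeps yields
$$\langle O_iO_j\rangle-\langle w_i^*w_j^*\rangle=\sum_{s<t}\Delta_{ijs}\Delta_{ijt}\prod_{u<t,\,u\ne s}\langle v_{iu}v_{ju}\rangle\prod_{u>t}\langle o_{iu}o_{ju}\rangle.\tag{3}$$

We bound $\Delta$ by reading the sweep in both directions, in the spirit of Lyons and Zheng (1988). Since $o'_{it}$ is $\mathcal G_j$-measurable, $\langle o'_{it}v_{jt}\rangle=\langle o'_{it}o_{jt}\rangle$. Since $o_{jt}$ is known when $S'_{it}$ is drawn, this equals $\langle v_{it}o_{jt}\rangle$. Subtracting $\langle v_{it}v_{jt}\rangle$ shows that $\Delta_{ijt}=\langle f_{it}v_{jt}\rangle$.

Given $(\mathcal D,Y)$, the $(f_{it})_i$ are martingale differences and the $(b_{jt})_j$ are reverse martingale differences. Each family is therefore centered and orthogonal. Bessel's inequality, applied to $v_{it}-1$ and to $v_{jt}-1$, gives
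$$\sum_{j:\,j>i}\frac{\Delta_{ijt}^2}{d_{jt}}\le k_{it},\qquad \sum_{i:\,i<j}\frac{\Delta_{ijt}^2}{d_{it}}\le k_{jt}.\tag{4}$$

Fix $s<t$ in (3) and take absolute values. Each factor $\langle o_{iu}o_{ju}\rangle$ is nonnegative and has conditional mean one given $\mathcal F_{u-1}$. The last product thus disappears in expectation. By Cauchy–Schwarz, the other product is at most $A_iA_j$, where $A_i^2=\prod_{u<t,\,u\ne s}a_{iu}$. Moreover,
$$2A_iA_j|\Delta_{ijs}\Delta_{ijt}|\le A_i^2d_{it}\frac{\Delta_{ijs}^2}{d_{js}}+A_j^2d_{js}\frac{\Delta_{ijt}^2}{d_{it}}.$$
By (4), the sum of the right side over $i<j$ is at most $\sum_iA_i^2(d_{it}k_{is}+d_{is}k_{it})$. In each product the factors belong to distinct times, so the expectation is at most $2nq'\rho e^{\mu^2}$. There are at most $T^2/2$ pairs $s<t$, which proves the last bound. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

If $O_i\ne0$, record $i$ is never sampled and $Y$ is computed without $z_i$. Hence, for any bounded $\psi$ with $P\psi=0$,
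$$\mathbb E\{O_i\psi_i\mid Y,S,(z_l)_{l\ne i}\}=0.\tag{5}$$
Since $\langle w_i^*\rangle=\langle w_i\rangle=\langle O_i\rangle$, both weights are conditionally unbiased.

For $i\ne j$, (5) also gives $\mathbb E(O_iO_j\psi_i^\top\psi_j\mid Y)=0$. Put $U=\sum_iw_i^*\psi_i$. As $|\psi_i^\top\psi_j|\le1$, Lemma B.2 implies
$$\mathbb E\Big|\mathbb E(\|U\|^2\mid Y)-\sum_i\mathbb E\{(w_i^*)^2\|\psi_i\|^2\mid Y\}\Big|\le nK\mu^2e^{\mu^2}.\tag{6}$$
Therefore $\mathbb E\|U\|^2\le nV$. Similarly, $\mathbb Ew_i^*=1$ and $\mathbb EO_iO_j=1$ give
$$\mathbb E\Big(\sum_iw_i^*-n\Big)^2\le nV+n(n-1)-n^2\le nV.$$
The $M_i$ are reverse martingale differences given $(\mathcal D,Y)$. So $\sum_iM_i\psi_i$ and $\sum_iM_i$ have second moments at most $nKe^{\mu^2}\le nV$. The triangle inequality gives the bounds for $w_i=w_i^*-M_i$, and Theorem 1 follows.

Corollary 1(i) is Markov's inequality. For (ii), write the error as
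$$\frac1n\sum_iw_i^*(\phi_i-P\phi)+\Big(\frac1n\sum_iw_i^*-1\Big)P\phi,$$
and use $\|\phi-P\phi\|\le1+a$. ∎

### B.3 Proof of Theorem 2

Put $\psi=(\phi-P\phi)/2$. In both cases $\mu\to0$ and $K=o(n)$. For any centered $\chi(z;Y)$ with $|\chi|\le1$, Theorem 1 gives
$$\mathbb E\Big|\frac1n\sum_i\chi_i\Big|\le2\sqrt{V/n}+(e^{\mu^2}-1)^{1/2}\to0.$$
Thus $\hat s^2-4P\psi^2\xrightarrow{p}0$. Also $n^{-1}\sum_iW_i\xrightarrow{p}1$, by independence of the $c_i$ in case (i) and by Theorem 1 in case (ii). It remains to prove conditional asymptotic normality of
$$\sum_iW_i\psi_i\big/\{n(1+K)P\psi^2\}^{1/2}.$$

*Case (i).* Fix $i$, and let $\mathcal H_i$ be generated by $Y$ and $(z_l,S_{l1},\dots,S_{lT})_{l\ne i}$. Apply Lemma B.1 with record $i$ placed first in the sweep, and write $e_t=v_{it}-1$. Given $(\mathcal H_i,z_i)$, the $o_{it}$ are independent with means $1+e_t$. Since $c_i=1+\sum_t(o_{it}-1)$,
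$$\mathbb E(c_i\mid\mathcal H_i,z_i)=1+\sum_te_t,$$
$$\mathbb E(c_i^2\mid\mathcal H_i,z_i)=\Big(1+\sum_te_t\Big)^2+K+\sum_t\{(q'-1)e_t-e_t^2\}.$$
By Lemma B.1(c), the second expression is within $O(\mu)$ of $1+K$ in $L^1$. Furthermore,
$$w_i-1-\sum_te_t=\sum_t\Big(\prod_{u<t}v_{iu}-1\Big)e_t$$
is a martingale sum with second moment at most $\mu^2(e^{\mu^2}-1)$.

By (5), both $w_i\psi_i$ and $w_i(\psi_i^2-P\psi^2)$ have conditional mean zero given $\mathcal H_i$. Consequently,
$$\big\|\mathbb E(c_i\psi_i\mid\mathcal H_i)\big\|_{L^2}=O(\mu^2),$$
$$\big\|\mathbb E(c_i^2\psi_i^2\mid\mathcal H_i)-(1+K)P\psi^2\big\|_{L^1}=O\{(1+K)\mu\}.$$
These bounds persist if we condition only on $Y$ and on the records and indicators with index below $i$. The conditional means in that filtration sum to $O_p(n\mu^2)=o_p\{\sqrt{n(1+K)}\}$. After subtracting them, the normalized predictable variation tends to one. Finally, $\mathbb Ec_i^4\le C(1+K)^2$, so the martingale central limit theorem applies.

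*Case (ii).* In this part all notation refers to the split run, including $Y$ and $\mu$. A conditional limit given the split transcript implies one given the original transcript.

For fixed $Y$, the likelihood of the records and indicators factorizes over blocks. The sweep within a block uses only that block's coordinates. Thus the sums $U_h=\sum_{i\in I_h}w_i^*\psi_i$ are conditionally independent. They are conditionally centered by Theorem 1.

We first identify the variance. By Lemma B.1(b) and the inequality $1/v\ge2-v$,
$$H_i:=\mathbb E\{(w_i^*)^2\mid\mathcal G_i\}=w_i^2\Big(1+\sum_t\frac{\pi_{it}}{1-\pi_{it}}\Big)\ge w_i^2\Big(1+K-\sum_t\frac{v_{it}-1}{1-q}\Big).$$
Here $1/(1-q)\le1+K$ is bounded. By Lemma B.1(c), the right side is $1+K+o_p(1)$, uniformly in $i$. Since $H_i\ge0$ and $\mathbb EH_i\le(1+K)e^{\mu^2}$, it follows that $\max_i\mathbb E|H_i-1-K|\to0$. Conditional unbiasedness for $\psi^2-P\psi^2$ gives
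$$\mathbb E\big|\mathbb E(\psi_i^2\mid Y)-P\psi^2\big|\le\mathbb E|w_i-1|\to0.$$
Together with (6), these bounds show that $n^{-1}\sum_h\mathbb E(U_h^2\mid Y)-(1+K)P\psi^2\to0$ in $L^1$.

For the fourth moments, write
$$U_h=\sum_{i\in I_h}O_i\psi_i-\sum_{i\in I_h}(O_i-w_i^*)\psi_i.$$
Given $(S,Y)$, the unsampled records are i.i.d. from $P$, and $O_i\le(1-q)^{-T}\le e^K$. So the first sum has fourth moment $O(|I_h|^2)$. The second is a reverse martingale, with
$$|O_i-w_i^*|\le e^K\Big(2+N_i+\sum_t\pi_{it}\Big).$$
Since $\sum_t\pi_{it}=\mathbb E(N_i\mid\mathcal G_i)$ and $K$ is bounded, these increments have bounded fourth moments. Burkholder's inequality gives $\mathbb EU_h^4=O(|I_h|^2)$. Therefore $n^{-2}\sum_h\mathbb EU_h^4=O(1/B)\to0$, and the central limit theorem applies to $U_1,\dots,U_B$. ∎

### B.4 Proof of Theorem 3

Let $\mathcal D'$ be $\mathcal D$ with record $j$ made null. Let $\Xi$ consist of $Y$ and, for each $t$, the state $X_t^j$ with coordinate $j$ removed.

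*Step 1: the two laws of $\Xi$ are indistinguishable.* By Lemma B.1(a), given the past, the retained coordinates at time $t$ are independent Bernoulli$(q)$. Subtracting their contribution from $Y_t$ leaves an independent vector. Its law is $(1-q)N(0,\sigma^2I)+qN(g_{jt},\sigma^2I)$ under $\mathcal D$, and $N(0,\sigma^2I)$ under $\mathcal D'$. These are the images of the one-dimensional measures in Assumption 2 under the kernel
$$x\mapsto N\{xg_{jt},\ \sigma^2(I-g_{jt}g_{jt}^\top)\}.$$
Applying these kernels successively shows that the two laws of $\Xi$ are $(\varepsilon,\delta)$-indistinguishable.

*Step 2: coupling.* Given $\Xi$, sweep $t$ on $\mathcal D$ can be generated as follows. Draw $S_{jt},S'_{jt}$ independently from Bernoulli$(\pi_{jt})$. Run the Gibbs updates for $i>j$ forward from $X_t^j$. By Lemma B.1(b), run those for $i<j$ backward from $X_t^{j-1}$.

If $S_{jt}=S'_{jt}=0$, these updates are exactly the ones for $\mathcal D'$, and we use the same sweep for both datasets. Otherwise, we draw the sweep for $\mathcal D'$ independently from its conditional law given $\Xi$. Tildes denote quantities from the sweeps for $\mathcal D'$.

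Let $\mathbb P$ and $\mathbb P'$ be the laws of this construction when $\Xi$ is generated from $\mathcal D$ and $\mathcal D'$, respectively. They are $(\varepsilon,\delta)$-indistinguishable. The sweeps without tildes have their true law under $\mathbb P$, and those with tildes have their true law under $\mathbb P'$. Under either measure, the pairs of sweeps are independent across $t$ given $Y$.

*Step 3: replacing one sweep at a time.* For $i\ne j$, let $W_i^{[t]}$ be the weight that uses sweeps without tildes up to time $t$ and sweeps with tildes afterward. Then
$$W_i^{[t]}-W_i^{[t-1]}=x_{it}(v_{it}-\tilde v_{it})+\kappa y_{it}(b_{it}-\tilde b_{it}).\tag{7}$$
Here $x_{it}$ and $y_{it}$ are the weights $W_i$ and $w_i$ formed from the other $T-1$ sweeps of this hybrid. Because both sweeps share $\Xi$,
$$v_{it}-\tilde v_{it}=\tilde f_{it}-f_{it}\quad(i<j),\qquad v_{it}-\tilde v_{it}=\tilde b_{it}-b_{it}\quad(i>j).\tag{8}$$

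*Step 4: a good event.* Put $A=e^{9\mu\sqrt\Lambda}(9J)^\kappa$, and let $\bar x,\bar y$ be $x,y$ truncated to $[-A,A]$. Let $G$ be the event on which the following hold.

1. For every $i$ and every interval $I$ of times, $\prod_{t\in I}v_{it}\le e^{3\mu\sqrt\Lambda}$.
2. For every $i$, each of $\sum_tS_{it}$, $\sum_tS'_{it}$ and $\sum_t\pi_{it}$ is at most $J$. For every $t$, $\sum_i\pi_{it}\le4(m+\Lambda)$.
3. For every $t$ and each of the $k$ functions $\phi$, the sums $\sum_{i<j}\phi_i\bar x_{it}f_{it}$, $\sum_{i>j}\phi_i\bar x_{it}b_{it}$ and $\sum_{i\ne j}\phi_i\bar y_{it}b_{it}$ are at most $7A\sqrt{(m+\Lambda)\Lambda}$ in absolute value.

For item 1, suppose first that $q\le\mu/\sqrt\Lambda$. We have $\log v_{it}\le v_{it}-1\le2q$. Freedman's inequality bounds the sum over $I$ by $\mu\sqrt{2\Lambda}+4q\Lambda/3\le3\mu\sqrt\Lambda$, except with probability $e^{-\Lambda}$.

If $q>\mu/\sqrt\Lambda$, concavity of the logarithm gives
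$$\log v_{it}\le-q\log L_{it}\le-\frac q\sigma g_{it}^\top\zeta_{it}+\frac q{2\sigma^2}.$$
Here $\sigma\zeta_{it}$ is the residual before record $i$ is visited, and $\zeta_{it}\sim N(0,I)$ given $\mathcal F_{t-1}$. Since $Tq^2/\sigma^2\le\mu^2$, a Gaussian Chernoff bound limits the sum to $\mu\sqrt{2\Lambda}+\mu^2/(2q)\le3\mu\sqrt\Lambda$, again except with probability $e^{-\Lambda}$. Thus item 1 fails with probability at most $nT^2e^{-\Lambda}$.

For item 2, the first two sums are Binomial$(T,q)$ and the third is a conditional expectation of the first. The exponential of each has mean at most $e^{2K}$, so each exceeds $J$ with probability at most $e^{-\Lambda}$. Likewise $\sum_iS'_{it}\le2m+\Lambda$, except with probability $e^{-\Lambda}$. The products $\prod_{l\le i}e^{\pi_{lt}/2}2^{-S'_{lt}}$ form a supermartingale in $i$. Hence $\sum_i\pi_{it}\le2\sum_iS'_{it}+2\Lambda$, except with probability $e^{-\Lambda}$. Item 2 fails with probability at most $(3n+2T)e^{-\Lambda}$.

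For item 3, condition on $Y$ and on the pairs of sweeps at the other times. Each sum is then a forward or reverse martingale with increments bounded by $2A$. When item 2 holds, its predictable variation is at most $16A^2(m+\Lambda)$. Freedman's inequality adds at most $6kTe^{-\Lambda}$ to the failure probability.

Altogether $\mathbb P(G^c)\le12knT^2e^{-\Lambda}=\delta/(1+e^\varepsilon)$. Define $\tilde G$ in the same way from the sweeps with tildes, keeping $\bar x$ and $\bar y$. The same argument gives $\mathbb P'(\tilde G^c)\le\delta/(1+e^\varepsilon)$. By indistinguishability, $G\cap\tilde G$ has probability at least $1-2\delta$ under both measures.

*Step 5: conclusion.* Work on $G\cap\tilde G$. Each product of $v$'s in $x_{it}$ or $y_{it}$ splits into at most three intervals, each entirely with or entirely without tildes. Also $\sum_t(|b_{it}|+|\tilde b_{it}|)\le8J$. Hence $|x_{it}|$, $|y_{it}|$ and $|W_j|$ are at most $A$, and the truncation is inactive.

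At most $2J$ pairs of sweeps differ. By (7) and (8), each differing pair changes $\sum_{i\ne j}W_i\phi_i$ by at most $42A\sqrt{(m+\Lambda)\Lambda}$. Including record $j$, each of the $k$ weighted sums changes by at most $\Gamma$.

Fix a set of outputs. Let $h$ and $\tilde h$ be its probabilities over the Laplace noise for the two coupled releases. On $G\cap\tilde G$ we have $h\le\min(1,e^{\varepsilon'}\tilde h)$. Therefore
$$\mathbb E_{\mathbb P}h\le2\delta+\mathbb E_{\mathbb P}\min(1,e^{\varepsilon'}\tilde h)\le3\delta+e^{\varepsilon+\varepsilon'}\mathbb E_{\mathbb P'}\tilde h.$$
The reverse inequality follows in the same way. ∎

### B.5 Proof of Theorem 4

As in Wang et al. (2016), the evaluation function is chosen with knowledge of $P$. We let it overfit by a small unknown amount, and apply the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Since $\mathcal R_n(a)$ is nondecreasing in $a$, it suffices to prove the lower bound $1-a^2$ for each $a\le1/2$.

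*Construction.* Put
$$d=\lceil K_*n^\gamma\rceil,\qquad \lambda^2=n^{1+\gamma/2}/d,\qquad \eta=n^{-\gamma/8},\qquad \omega=K_*/(1+K_*).$$
The inequalities $1\le K_*^2\le\min(1,\nu^2)n^{1-2\gamma}$ imply
$$d+d/\nu^2+\lambda^2/\eta^2=o(n/K_*).\tag{9}$$
A record is $z=(j,x)$, where $j$ is uniform on $\{1,\dots,d\}$ and $x=\pm1$ has conditional mean $\vartheta_j\in[-a,a]$. Its gradient is the basis vector $e_z\in\mathbb R^{2d}$, which comes from the linear loss $l(z;\theta)=\theta_z$.

The score for $\vartheta_j$ is $\ell_j(j',x)=1\{j'=j\}\,x/(1+\vartheta_jx)$. It is centered and bounded by $2$, and $P\ell_j^2=1/\{d(1-\vartheta_j^2)\}$. Define
$$Z_j=\sum_i\ell_j(z_i),\qquad \hat Z_j=\frac1{Tq}\sum_z\ell_j(z)\sum_tY_{t,z}.$$
Then $\hat Z_j$ equals $\sum_i\ell_j(z_i)N_i/(Tq)$ plus an independent centered normal variable of variance at most $8/\nu^2$. Let $h_j$ be $\omega\hat Z_j/\lambda$ truncated to $[-1,1]$. It is a function of $Y$ and $\vartheta_j$ only.

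For $\beta\in[-\eta,\eta]$, draw conditionally independent signs with $\mathbb P(u_j=u)=(1+\beta uh_j)/2$, and set $\phi((j,x);Y)=xu_j$. This is a mixture of deterministic evaluation rules, and $P\phi=d^{-1}\sum_j\vartheta_ju_j\in[-a,a]$.

Give $\vartheta_1,\dots,\vartheta_d,\beta$ independent priors with densities proportional to $\cos^2\{\pi\vartheta_j/(2a)\}$ and $\cos^2\{\pi\beta/(2\eta)\}$. Their scores $\alpha_1,\dots,\alpha_d,\alpha_0$ satisfy $\mathbb E\alpha_j^2=\pi^2/a^2$ and $\mathbb E\alpha_0^2=\pi^2/\eta^2$. The minimax risk is at least the Bayes risk, which we now bound.

*The unused information.* The variables $Z_j$ and $\hat Z_j-Z_j$ are uncorrelated, and $\operatorname{Var}\{N_i/(Tq)\}=1/K\le1/K_*$. Since $(1-\omega)^2+\omega^2/K_*=1/(1+K_*)$,
$$\sum_j\mathbb E(Z_j-\omega\hat Z_j)^2\le\frac n{(1-a^2)(1+K_*)}+\frac{8d}{\nu^2}.$$
As $Tq\ge1$, every moment of $N_i/(Tq)$ is bounded. Rosenthal's inequality and (9) give $\mathbb E|\hat Z_j|^k\le C_k(n/d)^{k/2}$. For a sufficiently large fixed $k$,
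$$\sum_j\mathbb E(\omega\hat Z_j-\lambda h_j)^2\le\sum_j\frac{\mathbb E|\hat Z_j|^k}{\lambda^{k-2}}\le C_kn^{1-\gamma(k-2)/4}=O(1).$$
Minkowski's inequality and (9) now yield
$$\sum_j\mathbb E(Z_j+\alpha_j-\lambda h_j)^2\le\frac{\{1+o(1)\}\,n}{(1-a^2)(1+K_*)}.\tag{10}$$

*Integration by parts.* An estimator is a function of $(\mathcal D,S,\xi,u)$. The joint density of these variables and $(\vartheta,\beta)$ is
$$F=F_0\prod_j\frac{1+\beta u_jh_j}2,$$
where $F_0$ depends on the parameters only through the priors and the likelihood of $\mathcal D$.

Put $D_j=u_j/(1+\beta u_jh_j)$. In $D_jF$ the factor involving $h_j$ cancels, so $D_jF$ depends on $\vartheta_j$ only through $F_0$. Hence
$$\Psi:=\frac1F\Big\{\sum_j\partial_{\vartheta_j}(D_jF)-\lambda\,\partial_\beta F\Big\}=\sum_jD_j(Z_j+\alpha_j-\lambda h_j)-\lambda\alpha_0.$$
The prior densities vanish at their endpoints. For fixed observations, $\hat r$ is free of the parameters and $P\phi$ is free of $\beta$. Integration by parts gives
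$$\mathbb E\{(\hat r-P\phi)\Psi\}=\frac1d\sum_j\mathbb E(D_ju_j)=1.$$
Given all variables except the signs, the $D_j$ are independent and centered, with variances $(1-\beta^2h_j^2)^{-1}\le(1-\eta^2)^{-1}$. By (9) and (10),
$$\mathbb E\Psi^2\le\frac{\{1+o(1)\}\,n}{(1-a^2)(1+K_*)}.$$
Cauchy–Schwarz gives $\mathbb E(\hat r-P\phi)^2\ge1/\mathbb E\Psi^2$, which completes the proof. ∎
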